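\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short resolvent based proof of Lehner's edge formula\\ for Kronecker--Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The extreme eigenvalues of a Kronecker--Gaussian matrix with fixed coefficients converge to the values given by Lehner's variational formula \cite{Lehner99}. This is a known consequence of strong asymptotic freeness \cite{HT05,Schultz05}. For positive semi-definite coefficients, Stojnic \cite{Stojnic26a} recently rederived it through Random Duality Theory.

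We give a short direct proof for arbitrary real symmetric coefficients. For the upper bound, each feasible point of Lehner's problem starts a barrier that a matrix Brownian motion cannot reach, because the trace of the resolvent is a positive supermartingale. For the lower bound, an averaged resolvent supplies a feasible point. The argument uses It\^o calculus, Gaussian concentration, and block matrix inversion. It needs no free probability, comparison theorem, duality, or replicas.

\vspace*{0.25in} \noindent {\bf Index Terms: Lehner's formula; Kronecker--Gaussian matrices; Resolvent; Barrier method}.

\section{Introduction}
\label{sec:intro}

Voiculescu \cite{Voic91} showed that normalized traces of polynomials in independent Gaussian matrices converge to their free semicircular counterparts. Haagerup and Thorbj{\o}rnsen \cite{HT05}, and Schultz \cite{Schultz05} in the real case, showed that operator norms converge as well. This property, called \emph{strong} asymptotic freeness, now has several proofs and far-reaching non-asymptotic versions \cite{BBvH23,BCSvH24,CGVvH24,BKNPW26}.

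To obtain a number from such results, one still has to locate the spectrum of the free operator. For linear expressions with matrix coefficients, Lehner \cite{Lehner99} wrote the spectral edges as finite-dimensional optimization problems. The combined statement, that the extreme eigenvalues of a Kronecker--Gaussian matrix converge to the optimal values of these problems, involves only matrices. It is therefore natural to look for a proof that never leaves finite dimensions, as was done in \cite{CY26,Stojnic26a,Stojnic26b}.

This paper gives such a proof in about two pages. Both inequalities come from one observation: the matrix variable in Lehner's problem plays the role of the inverse of a block-averaged resolvent, taken to the right of the spectrum. The resolvent is positive definite there, and this positivity does most of the work.

\section{Kronecker--Gaussian matrices -- setup and earlier results}
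\label{sec:setup}

We state the result, relate it to the existing proofs, and record two covariance computations.

\subsection{Main statement and its context}
\label{sec:context}

Let $G_1,\dots,G_l\in\mR^{n\times n}$ be independent matrices of independent standard normals, and let $A_0,\dots,A_l\in\mR^{k\times k}$ be deterministic and symmetric. Set
\begin{equation}\label{eq:H}
\bar G_i\triangleq\frac{G_i+G_i^T}{\sqrt2},\qquad
X\triangleq\frac1{\sqrt n}\sum_{i=1}^l A_i\otimes\bar G_i,\qquad
H\triangleq A_0\otimes I+X .
\end{equation}
With $\eta(M)\triangleq\sum_{i=1}^l A_iMA_i$, Lehner's expressions are
\begin{equation}\label{eq:rho}
\rho_+\triangleq\inf_{Z\succ0}\lmax\big(A_0+Z+\eta(Z^{-1})\big),\qquad
\rho_-\triangleq\sup_{Z\prec0}\lmin\big(A_0+Z+\eta(Z^{-1})\big),
\end{equation}
where $Z\in\mR^{k\times k}$ is symmetric. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\tr$ for the unnormalized trace, and $\sigma^2\triangleq\sum_{i=1}^l\|A_i\|_F^2$.

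\begin{theorem}\label{thm:main}
For fixed $k,l$ and fixed real symmetric $A_0,\dots,A_l$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\lmax(H)=\rho_+\qquad\mbox{and}\qquad\lim_{n\to\infty}\lmin(H)=\rho_-,
\end{equation}
both in expectation and almost surely. More precisely, there is an absolute constant $C$ such that, for all $k,l$, all real symmetric coefficients, and all $n>k^2$,
\begin{equation}\label{eq:rate}
|\mE\lmax(H)-\rho_+|+|\mE\lmin(H)-\rho_-|\le C\sigma\,(k^2/n)^{1/6}.
\end{equation}
\end{theorem}

The main result of \cite{Stojnic26a} is (\ref{eq:main}) under the additional assumption $A_i\succeq0$. There $\rho_+$ and $\rho_-$ are called $\rho_n$ and $\rho_1$. (Their displayed definition in \cite{Stojnic26a} carries a stray $1/\sqrt n$ and $\otimes I$; the quantities derived there are those in (\ref{eq:rho}).) We do not assume that the optima in (\ref{eq:rho}) are attained.

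The limits (\ref{eq:main}) are known for indefinite coefficients too, and so are rates that are better in $n$ than (\ref{eq:rate}). Our contribution is the proof. The earlier routes that we know of are of three kinds.

\emph{Through the free model.} One compares $H$ with its semicircular counterpart, using master equations \cite{HT05,Schultz05}, interpolation \cite{BBvH23,BCSvH24}, or the polynomial method \cite{CGVvH24}. One then applies Lehner's theorem to the free operator.

\emph{Through a direct upper bound.} Collins and Yamagishi \cite{CY26} bound $\mE\lmax(H)$ by $\rho_++O(n^{-1/2})$ in the complex model with $A_1,\dots,A_l\succeq0$. They combine the Sudakov--Fernique, Araki--Yamagami, and Davidson--Szarek inequalities, and they show that their comparison fails for general indefinite coefficients. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang \cite{BKNPW26} obtain Lehner-type upper bounds for general Gaussian matrices from the trace method and creation operators on a Fock space. These arguments are short but one-sided. The standard way to complete them uses weak asymptotic freeness, faithfulness of the free trace, and the lower bound in Lehner's theorem.

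\emph{Through Random Duality Theory.} In \cite{Stojnic26a}, a Slepian upper bound is complemented by an analysis of two coupled replicas. That analysis involves a second Gaussian comparison, Lagrangian duality, and a matrix extension of Talagrand's spin glass methodology. The sequel \cite{Stojnic26b} builds on it to address the lower bound for indefinite coefficients.

Our proof uses none of these results, but it does borrow ideas. Moving a barrier ahead of the spectrum while controlling the trace of the resolvent is the method of Batson, Spielman, and Srivastava \cite{BSS12}, adapted to sample covariance matrices in \cite{SV13,CT18}. Moving the spectral parameter so as to cancel the It\^o drift of a resolvent is the method of characteristics. The version closest to ours is that of von Soosten and Warzel \cite{vSW19}, who use it at complex spectral parameters to prove a local law. The lower bound starts from the classical Schur complement derivation of the matrix Dyson equation (see \cite{AEKN19} for Kronecker models). Its choice of $Z$ mirrors the one made for the free operator \cite{Lehner99,Kathuria26}. What we add is a damped matrix-valued barrier that controls all of its own error terms, together with the remark that a Dyson \emph{inequality} for expectations suffices for the lower bound. As a result, the Dyson equation never has to be solved or shown to be stable.

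\subsection{Computing covariances in block form}
\label{sec:cov}

Theorem \ref{thm:main} is trivial if $\sigma=0$, and it is homogeneous in $(A_0,\dots,A_l)$. From now on we take $\sigma=1$. The map $\eta$ preserves the order $\preceq$ and then satisfies $\|\eta(M)\|\le\|M\|$ and $\|\eta(M)\|_F\le\|M\|_F$.

By the Cauchy--Schwarz inequality, $\|X\|_F^2\le\frac2n\sum_i\|G_i\|_F^2$. Thus $X$ is the image of a standard Gaussian vector under a linear map of norm at most $\sqrt{2/n}$. This gives, for deterministic $T\in\mR^{kn\times kn}$ and $\epsilon>0$,
\begin{equation}\label{eq:conc}
\mE\,(\tr XT)^2\le\frac2n\|T\|_F^2,\qquad
\mP\big(\pm(\lmax(H)-\mE\lmax(H))>\epsilon\big)\le e^{-n\epsilon^2/4}.
\end{equation}
The second bound is Gaussian concentration \cite[Theorem 5.6]{BLM13}: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\epsilon$ with probability at most $e^{-\epsilon^2/(2L^2)}$.

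We view $Y=\sum_{a,b}Y_{ab}\otimes e_ae_b^T\in\mR^{kn\times kn}$ as an $n\times n$ array of $k\times k$ blocks $Y_{ab}$, and define two deterministic linear maps,
\[
\tau(Y)\triangleq\frac1n\sum_{a=1}^nY_{aa}\in\mR^{k\times k},\qquad \cS(Y)\triangleq\mE\,XYX\in\mR^{kn\times kn}.
\]
For every deterministic symmetric $Y$,
\begin{align}
\cS(Y)&\preceq\eta(\tau(Y))\otimes I+\frac1n\|Y\|_F\,I, \label{eq:cov1}\\
\mE\|\tau(YXY)\|_F^2&\le\frac2{n^3}\|Y\|_F^4. \label{eq:cov2}
\end{align}
Indeed, $\mE(\bar G_i)_{ab}(\bar G_i)_{cd}=\delta_{ad}\delta_{bc}+\delta_{ac}\delta_{bd}$ gives $\cS(Y)_{ad}=\delta_{ad}\,\eta(\tau(Y))+\frac1n\eta(Y_{da})$. The second terms form a matrix of Frobenius norm at most $\frac1n\|Y\|_F$, which proves (\ref{eq:cov1}). Next, put $Y_p=Y(e_p\otimes I)$ for $1\le p\le k$. The $(p,q)$ entry of $\tau(YXY)$ is $\frac1n\tr(XY_qY_p^T)$, whose second moment is at most $2n^{-3}\|Y_p\|_F^2\|Y_q\|_F^2$ by (\ref{eq:conc}). Summing over $p,q$ proves (\ref{eq:cov2}).

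\section{Resolvent characterization of $\lmax(H)$}
\label{sec:proof}

The proof has three steps, of which the first two are independent of each other:
\begin{enumerate}
\item \emph{Turning a feasible $Z$ into a barrier} (the upper bound)
\item \emph{Turning the resolvent into a feasible $Z$} (the lower bound)
\item \emph{Matching the two bounds.}
\end{enumerate}

\subsection{Turning a feasible $Z$ into a barrier}
\label{sec:upper}

We grow $X$ as a Brownian motion and push a barrier ahead of it, slightly faster than is needed to cancel the drift of the resolvent. From stochastic calculus we use It\^o's formula and the fact that It\^o integrals of square-integrable adapted processes are centered and obey It\^o's isometry \cite[Chapter IV]{RY99}.

\begin{theorem}\label{thm:upper}
Let $H$ be as in (\ref{eq:H}), with $\sigma=1$. For every $Z\succ0$,
\[
\mE\lmax(H)\le\lmax\big(A_0+Z+\eta(Z^{-1})\big)+3n^{-1/4}\sqrt{\tr Z^{-1}}+n^{-1/2}.
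\]
\end{theorem}

\begin{proof}
Replace the entries of the $G_i$ by independent standard Brownian motions. This defines a process $X_t$ with $X_0=0$ and $X_1=X$. Along each path, let the symmetric matrix $B_t$ solve the ordinary differential equation
\begin{equation}\label{eq:ode}
B_0=Z\otimes I,\qquad \dot B_t=\cS(R_t)+\kappa_tI,\qquad\mbox{where}\quad
R_t\triangleq(B_t-X_t)^{-1},\quad \kappa_t\triangleq n^{-3/2}\|R_t\|_F^2 .
\end{equation}
In the region $B\succ X_t$, the right-hand side is continuous and locally Lipschitz in $B$. So there is a unique maximal solution in that region, and it is adapted. For $m>\tr R_0$, let $T_m$ be the smaller of $1$ and the first time at which $\tr R_t=m$. The solution exists on all of $[0,T_m]$, because $\tr R_t\le m$ keeps $B_t-X_t\succeq I/m$ and keeps $\dot B_t$ bounded.

By It\^o's formula for the matrix inverse,
\[
dR_t=R_t\,(dX_t-\dot B_t\,dt)\,R_t+R_t\,\cS(R_t)\,R_t\,dt=R_t\,dX_t\,R_t-\kappa_tR_t^2\,dt .
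\]
Applying $\tau$ and integrating gives the key identity
\begin{equation}\label{eq:key}
\tau(R_t)+\int_0^t\kappa_s\,\tau(R_s^2)\,ds=Z^{-1}+N_t,\qquad N_t\triangleq\int_0^t\tau(R_s\,dX_s\,R_s).
\end{equation}

\emph{The barrier is not reached.} The integrand of $N$ is bounded up to time $T_m$, so $\mE N_{T_m}=0$. Also $\tr\tau(R_s^2)=\sqrt n\,\kappa_s$. The expected trace of (\ref{eq:key}) at time $T_m$ is therefore
\[
\frac1n\,\mE\tr R_{T_m}+\sqrt n\;\mE\int_0^{T_m}\kappa_s^2\,ds=\tr Z^{-1}.
\]
Both terms on the left are nonnegative. The first gives $\mP(T_m<1)\le n\tr Z^{-1}/m$, which tends to $0$ as $m\to\infty$. Hence, almost surely, the solution exists on $[0,1]$ and $X_1\prec B_1$. The second gives, by monotone convergence,
\begin{equation}\label{eq:kappa}
\mE\int_0^1\kappa_s^2\,ds\le\gamma^2,\qquad\gamma\triangleq n^{-1/4}\sqrt{\tr Z^{-1}} .
\end{equation}
It\^o's isometry and (\ref{eq:cov2}) then give, for $t\le1$,
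\begin{equation}\label{eq:N}
\mE\|N_t\|_F^2\le2\,\mE\int_0^1\kappa_s^2\,ds\le2\gamma^2 .
\end{equation}

\emph{The final position of the barrier.} By (\ref{eq:key}), $\tau(R_t)\preceq Z^{-1}+N_t$. Moreover, $\frac1n\|R_t\|_F=(\kappa_tn^{-1/2})^{1/2}\le\frac12(\kappa_t+n^{-1/2})$. Inserting both bounds into (\ref{eq:cov1}) and integrating (\ref{eq:ode}), we find
\[
H\prec A_0\otimes I+B_1\preceq\big(A_0+Z+\eta(Z^{-1})\big)\otimes I
+\left(\int_0^1\Big(\|N_t\|_F+\tfrac32\kappa_t+\tfrac12n^{-1/2}\Big)dt\right)I .
\]
By (\ref{eq:kappa}) and (\ref{eq:N}), the integral has expectation at most $(\sqrt2+\frac32)\gamma+\frac12n^{-1/2}\le3\gamma+n^{-1/2}$.
\end{proof}

\begin{remark}
The term $\cS(R_t)$ in (\ref{eq:ode}) alone would make $R_t$ a local martingale. The extra speed $\kappa_t$ lowers the nonnegative quantity $\tr\tau(R_t)$ at rate $\sqrt n\,\kappa_t^2$, so it is forced to be small. Its smallness in turn controls both $N_t$ and the error term in (\ref{eq:cov1}). The signs of the $A_i$ play no role, since $\eta$ preserves order for all symmetric coefficients.
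\end{remark}

\subsection{Turning the resolvent into a feasible $Z$}
\label{sec:lower}

Since $\rho_+$ is an infimum, one good $Z$ is enough to bound it by $\mE\lmax(H)$ up to a small error. We read it off from the resolvent just to the right of $\mE\lmax(H)$.

\begin{theorem}\label{thm:lower}
Let $H$ be as in (\ref{eq:H}), with $\sigma=1$ and $n>k^2$. For an absolute constant $C$,
\[
\rho_+\le\mE\lmax(H)+Cn^{-1/4}.
\]
\end{theorem}

\begin{proof}
Set
\[
\epsilon=n^{-1/4},\qquad z=\mE\lmax(H)+2\epsilon,\qquad \Omega=\{\lmax(H)\le z-\epsilon\}.
\]
By (\ref{eq:conc}), $\mP(\Omega^c)\le e^{-\sqrt n/4}<4/5$. On $\Omega$, let $R=(zI-H)^{-1}$, so that $0\prec R\preceq I/\epsilon$. Permuting the $n$ block indices changes neither the law of $H$ nor the event $\Omega$. Hence
\[
M\triangleq\mE[R_{11}\,|\,\Omega]=\mE[\tau(R)\,|\,\Omega]\succ0 .
\]
We will take $Z=M^{-1}$.

\emph{Removing one block row.} Write
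\[
H=\begin{bmatrix}h&b^T\\ b&H'\end{bmatrix},\qquad h=H_{11}\in\mR^{k\times k}.
\]
Let $R'=(zI-H')^{-1}$ if $\lmax(H')\le z-\epsilon$, which is the case on $\Omega$, and let $R'=0$ otherwise. Then $0\preceq R'\preceq I/\epsilon$, and $R'$ is independent of $b$. Put
\[
M'\triangleq\frac1n\sum_{a=2}^nR'_{aa},\qquad \Delta\triangleq(h-A_0)+\big(b^TR'b-\eta(M')\big).
\]
On $\Omega$, block inversion gives
\[
R_{11}^{-1}=zI-h-b^TR'b,\qquad
R-\begin{bmatrix}0&0\\0&R'\end{bmatrix}=\begin{bmatrix}I\\R'b\end{bmatrix}R_{11}\begin{bmatrix}I\\R'b\end{bmatrix}^T .
\]
The last matrix has rank $k$ and lies between $0$ and $R$, so its trace is at most $k/\epsilon$. Applying $\tau$ to it gives $\tau(R)-M'\preceq\frac k{n\epsilon}I\preceq\epsilon I$. Together with the first identity, this yields
\begin{equation}\label{eq:dyson}
A_0+R_{11}^{-1}+\eta(\tau(R))\preceq(z+\epsilon)I-\Delta\qquad\mbox{on }\Omega .
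\end{equation}

\emph{Averaging.} The blocks $b_a=n^{-1/2}\sum_i(\bar G_i)_{a1}A_i$ of $b$ are independent and centered, and $\mE\,b_a^TYb_a=\eta(Y)/n$ for deterministic $Y$. Hence $\mE[b^TR'b\,|\,H']=\eta(M')$, and so $\mE\Delta=0$. We also have $\mE\|h-A_0\|_F^2=2/n\le1$ and, as $b$ is a centered Gaussian, $\mE\|b\|_F^4\le3(\mE\|b\|_F^2)^2\le3$. Thus $(\mE\|\Delta\|^2)^{1/2}\le1+(\sqrt3+1)/\epsilon\le4/\epsilon$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Delta}
\big\|\mE[\Delta\,|\,\Omega]\big\|=\frac{\|\mE[\Delta\mathbf 1_{\Omega^c}]\|}{\mP(\Omega)}\le20\,n^{1/4}e^{-\sqrt n/8}\le C'\epsilon
\end{equation}
with $C'$ absolute. Finally,
\[
0\preceq(R_{11}^{-1}-M^{-1})R_{11}(R_{11}^{-1}-M^{-1})=R_{11}^{-1}-2M^{-1}+M^{-1}R_{11}M^{-1},
\]
and averaging over $\Omega$ gives Jensen's inequality $M^{-1}\preceq\mE[R_{11}^{-1}\,|\,\Omega]$. Averaging (\ref{eq:dyson}) over $\Omega$ and using (\ref{eq:Delta}), we conclude that
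\[
A_0+M^{-1}+\eta(M)\preceq\big(\mE\lmax(H)+(3+C')\epsilon\big)I .
\]
The choice $Z=M^{-1}$ in (\ref{eq:rho}) finishes the proof.
\end{proof}

\subsection{Matching the two bounds}
\label{sec:match}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Recall that $\sigma=1$, and let $\delta=(k^2/n)^{1/6}$. Given $Z\succ0$, apply Theorem \ref{thm:upper} to $Z+\delta I$. Since $(Z+\delta I)^{-1}\preceq Z^{-1}$, the objective in (\ref{eq:rho}) increases by at most $\delta$. Since $\tr(Z+\delta I)^{-1}\le k/\delta$, the error terms are at most $3\delta+n^{-1/2}\le4\delta$. Taking the infimum over $Z$ and using Theorem \ref{thm:lower}, we obtain
\[
\rho_+-Cn^{-1/4}\le\mE\lmax(H)\le\rho_++5\delta .
\]
As $n^{-1/4}\le\delta$, this is the part of (\ref{eq:rate}) that concerns $\lmax(H)$, and convergence in expectation follows. Almost sure convergence follows from (\ref{eq:conc}) and the Borel--Cantelli lemma.

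The matrix $-H$ has the law of $(-A_0)\otimes I+X$, and the substitution $Z\to-Z$ shows that $\rho_-(A_0,A_1,\dots,A_l)=-\rho_+(-A_0,A_1,\dots,A_l)$. The statements for $\lmin(H)=-\lmax(-H)$ therefore follow from those for the largest eigenvalue.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We proved directly that the extreme eigenvalues of a Kronecker--Gaussian matrix with fixed real symmetric coefficients converge to Lehner's variational expressions. The upper bound rests on the identity (\ref{eq:key}) and the lower bound on the inequality (\ref{eq:dyson}). Both work with Lehner's problem in its original form, so neither its dual nor the free operator appears.

The argument covers the positive semi-definite setting of \cite{Stojnic26a} and the indefinite setting at the same time. By (\ref{eq:rate}), the error in expectation also vanishes when $k$, $l$, and the coefficients vary with $n$, provided that $\sigma$ stays bounded and $k=o(\sqrt n)$. We have not tried to optimize this range or the rate. The result concerns the two outer edges only, and makes no claim about gaps inside the spectrum.

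\end{document}
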